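# Optimal Proximal Methods for Non-convex Non-smooth Regularized Learning with Unequal Lipschitz and Smoothness Constants

Claude

*Autonomous unpublished manuscript*

**Abstract.** Sparse models are often trained by minimizing an empirical risk plus a non-convex non-smooth regularizer. Liang, Tong, Ding, Pan and Bi studied this problem when the $i$-th loss is $G_i$-Lipschitz and $L_i$-smooth, and obtained complexities that depend on the two averages $\tilde G$ and $\tilde L$. We show that the complexity depends on how the constants are paired. We give a proximal method that replaces their $\tilde G\tilde L\Delta/\epsilon^3$ by $(\frac1n\sum_i\sqrt{G_iL_i})^2\Delta/\epsilon^3$, which can be smaller by a factor of almost $1/\epsilon$. More generally, its cost is that of the cheapest division of the samples among gradient descent, SGD, SARAH and SPIDER updates. We also prove a lower bound for all randomized algorithms and all lists of pairs $(G_i,L_i)$. Under a mild non-degeneracy condition the two bounds agree up to a universal constant. Without it, they agree up to a logarithmic factor in the accuracy.

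**Index Terms:** Proximal methods, arbitrary sampling, variance reduction, oracle lower bounds.

## I. Introduction

Non-convex penalties, such as $l_0$ and $l_p$ with $0<p<1$, are a standard way to select features from high dimensional data. They lead to the problem
$$\min_{x\in\mathbb R^d}F(x):=f(x)+r(x),\qquad f(x)=\frac1n\sum_{i=1}^nf_i(x),\tag{1}$$
where the losses $f_i$ are smooth and $r$ need be neither smooth nor convex. Starting from $x_0$ with $F(x_0)-\inf F\le\Delta$, we seek a point $x$ with $E[\mathrm{dist}(0,\hat\partial F(x))]\le\epsilon$.

Xu, Jin and Yang [2] showed that proximal methods built on the SARAH and SPIDER estimators [3], [4] solve this problem at the rates known for $r=0$. Liang et al. [1] combined that analysis with the arbitrary sampling of Horváth and Richtárik [5]. Suppose that $f_i$ is $G_i$-Lipschitz and $L_i$-smooth, and let $\tilde G,\tilde L$ be the averages of these constants. With independent sampling, and counting the first batch, their ProxSGD-AS, ProxSARAH-AS and ProxSPIDER-AS cost respectively
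$$O\Big(\frac{\tilde G^2\tilde L\Delta}{\epsilon^4}\Big),\qquad O\Big(n+\frac{\sqrt n\,\tilde L\Delta}{\epsilon^2}\Big),\qquad O\Big(\frac{\tilde G^2}{\epsilon^2}+\frac{\tilde G\tilde L\Delta}{\epsilon^3}\Big).\tag{2}$$
For $r=0$, PAGE with importance sampling [6], [7] also attains the middle bound. Peng, Tang and Jia [8] recently proved that bound optimal when the $L_i$ are equal and no gradient bound is imposed.

These methods adapt the sampling probabilities to the data, but they restart the gradient estimates of all samples together. A sample with a large, slowly changing gradient needs an accurate restart only rarely. A sample with a small, rapidly changing gradient needs a rough restart often. A common schedule pays for both accuracy and frequency, which produces the product $\tilde G\tilde L$. We remove this loss and determine how far it can be removed.

### A. Contributions

- We propose ProxMIX-AS, in which each sample has its own restart period, and analyze it for arbitrary samplings (Theorem IV.3).
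- Its cost is an explicit start-up term plus the minimum, over partitions $I_1,\dots,I_4$ of the samples, of
$$K|I_1|+\frac{K}{\epsilon^2}\Big(\frac1n\sum_{I_2}G_i\Big)^2+\frac{\Delta}{n\epsilon^2}\Big(\sum_{I_3}L_i^{2/3}\Big)^{3/2}+\frac{\Delta}{\epsilon^3}\Big(\frac1n\sum_{I_4}\sqrt{G_iL_i}\Big)^2,$$
where $K\le1+\tilde L\Delta/\epsilon^2$ (Theorem IV.4). This implies all three bounds in (2). For any fixed $\varsigma\in(0,1)$, it can be $O(\epsilon^{-2-\varsigma})$ while all three are $\Omega(\epsilon^{-3})$.
- We prove a lower bound of the same form for every list of pairs $(G_i,L_i)$ (Theorem V.2). The hard losses are globally $G_i$-Lipschitz and $L_i$-smooth, and the algorithm is given the regularizer in full.

### B. Other related work

**Non-uniform update rates.** Evaluating smoother terms less often is the idea behind gradient sliding [9] and lazily aggregated gradients [10]. Diakonikolas [11] obtained bounds for variational inequalities in terms of a quasi-norm of the Lipschitz constants. Our descent argument follows [1], [2].

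**Lower bounds.** Chain constructions with flat gates were used for stationarity in [12] and extended to stochastic oracles in [13]. Finite-sum versions appear in [4], [8], [14]. The last of these gives each component its own block of variables. Our treatment of lucky guesses follows the pattern of [15]. The gradient bound of the standard chain grows like the square root of its length, which is too large here. We avoid this by recording the chain at many scales, an idea borrowed from Bourgain's embedding of trees in Hilbert space [16].

## II. Preliminaries

**Notations.** The norm is Euclidean, $[n]=\{1,\dots,n\}$, and $\hat\partial$ is the Fréchet subdifferential. The symbols $O$, $\Omega$ and $\asymp$ hide only universal constants. A function is $L$-smooth if its gradient is $L$-Lipschitz. The regularizer is proper and lower semicontinuous, and we can compute a point of
$$\mathrm{prox}_{\eta r}(x)=\arg\min_y\Big\{r(y)+\frac{\|y-x\|^2}{2\eta}\Big\}.$$

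**Definition 1.** One call to the incremental first-order oracle (IFO) returns $f_i(x)$ and $\nabla f_i(x)$ for a chosen pair $(i,x)$.

### A. Assumptions

**Assumption 1.** Positive constants $\Delta,G_i,L_i$ and $L\le\tilde L$ are known such that $F(x_0)-\inf F\le\Delta$ and:

1. $\|\nabla f_i(x)\|\le G_i$ for all $x$;
2. $f_i$ is $L_i$-smooth;
3. $f$ is $L$-smooth.

Item 3 holds automatically with $L=\tilde L$, which is the setting of [1].

**Definition 2.** Consider randomized algorithms that achieve $E[\mathrm{dist}(0,\hat\partial F(x))]\le\epsilon$ on every instance satisfying Assumption 1, in every dimension. The minimax complexity $\mathsf N$ is the infimum of their worst-case expected numbers of IFO calls.

Samples with very small gradients may be ignored, however large their $L_i$. For $\beta>0$ we therefore define
$$L(\beta)=\min\Big\{L,\ \min_{Z\subseteq[n]:\ \frac1n\sum_{i\in Z}G_i\le\beta}\ \frac1n\sum_{i\notin Z}L_i\Big\},\qquad K(\beta)=1+\frac{L(\beta)\Delta}{\epsilon^2}.$$

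## III. Sampling Techniques

Let $S$ be a random subset of $[n]$ with $p_i=\Pr(i\in S)>0$, and let $\mathbf P_{ij}=\Pr(i,j\in S)$. We say that $S$ has *parameters* $(p,v)$ if $\mathbf P-pp^\top\preceq\mathrm{Diag}(p_1v_1,\dots,p_nv_n)$. Independent sampling has $v_i=1-p_i$.

**Lemma III.1** ([5]). For any vectors $\xi_i$, the sum $\sum_i(\mathbb 1_{i\in S}/p_i-1)\xi_i$ has mean zero and second moment at most $\sum_iv_i\|\xi_i\|^2/p_i$.

We next divide a budget of IFO calls among the samples. Put
$$\gamma_i=\frac{G_i}{n\epsilon},\qquad a_i=\frac{L_i\Delta}{n\epsilon^2}.$$
Define $\mathcal C(K)=\mathcal C_0+\mathcal C_1(K)$, where
$$\mathcal C_0=\min_{I\subseteq[n]}\Big\{|I|+\Big(\sum_{i\notin I}\gamma_i\Big)^2\Big\},$$
$$\mathcal C_1(K)=\min\Big\{K|I_1|+K\Big(\sum_{I_2}\gamma_i\Big)^2+\Big(\sum_{I_3}a_i^{2/3}\Big)^{3/2}+\Big(\sum_{I_4}\sqrt{\gamma_ia_i}\Big)^2\Big\}.$$
The last minimum is over partitions of $[n]$ into four possibly empty parts. The function $\mathcal C_1$ is nondecreasing, and
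$$\mathcal C_1(K)\le K\mathcal C_0,\qquad \mathcal C_1(\lambda K)\le\lambda\,\mathcal C_1(K)\quad(\lambda\ge1).\tag{3}$$

For $K\ge1$ and a budget $U>0$, set
$$M_i=\min\big\{K,\max\{a_i/\gamma_i,\ a_i^{2/3}U^{1/3}\}\big\},\qquad \phi_i(M)=\min\{M,\gamma_i\sqrt{MU}\},$$
$$s_i=\phi_i(M_i),\qquad s_i^0=\phi_i(1).$$
Up to constants, $M_i$ will be the number of restarts of sample $i$, $s_i$ its running cost, and $s_i^0$ its start-up cost.

**Lemma III.2.**

(a) $s_i=\min\{K,\ \gamma_i\sqrt{KU},\ a_i^{2/3}U^{1/3},\ \sqrt{\gamma_ia_iU}\}$. Moreover $M_is_i^2\le a_i^2U$, with equality if $M_i<K$.

(b) If $U\ge\mathcal C_1(K)$, then $\sum_is_i\le4U$. If $U\ge\mathcal C_0$, then $\sum_is_i^0\le2U$.

(c) Let $B\ge1$. If $U\le\mathcal C_1(K)/(5B^2)$, then $\sum_is_i\ge BU$. If $U\le\mathcal C_0/(5B^2)$, then $\sum_is_i^0\ge BU$.

The same quantities determine both the algorithm and the hard instance. Proofs that are omitted or sketched below are given in full in the Appendix.

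## IV. The ProxMIX with Arbitrary Sampling

**Algorithm 1: ProxMIX-AS**

*Input:* $x_0$, stepsize $\eta$, horizon $T$, ignored set $Z$, integer periods $m_i\ge1$, and two samplings with parameters $(p,v)$ and $(p',v')$.

For $t=0,\dots,T-1$:

1. Draw fresh independent sets $S_t$ and $S_t'$ from the two samplings.
2. For $i\notin Z$, set
$$g_{i,t}=\begin{cases}\dfrac{\mathbb 1_{i\in S'_t}}{np_i'}\nabla f_i(x_t),&m_i\mid t,\\[2mm] g_{i,t-1}+\dfrac{\mathbb 1_{i\in S_t}}{np_i}\big(\nabla f_i(x_t)-\nabla f_i(x_{t-1})\big),&\text{otherwise.}\end{cases}$$
3. Set $\mathcal V_t=\sum_{i\notin Z}g_{i,t}$ and take $x_{t+1}\in\mathrm{prox}_{\eta r}(x_t-\eta\mathcal V_t)$.

*Output:* $x_R$, with $R$ uniform on $[T]$.

A sample with $m_i=1$ is treated as in gradient descent if $p_i'=1$, and as in SGD otherwise. A sample with $m_i>1$ is treated as in SARAH if $p_i'=1$, and as in SPIDER otherwise. Samples with the same period can share one stored vector.

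### A. Unified analysis of ProxMIX-AS

Let $\bar f=\frac1n\sum_{i\notin Z}f_i$ be $L'$-smooth, and let $\beta\ge\frac1n\sum_{i\in Z}G_i$. Write $d_t=x_{t+1}-x_t$ and $e_t=\mathcal V_t-\nabla\bar f(x_t)$, and define
$$Q=\sum_{i\notin Z}\frac{(m_i-1)v_iL_i^2}{n^2p_i},\qquad Q'=\sum_{i\notin Z}\frac{v_i'G_i^2}{n^2p_i'}.$$

**Lemma IV.1.** $\sum_{t<T}E\|e_t\|^2\le TQ'+Q\sum_{t<T}E\|d_t\|^2$.

**Lemma IV.2.** If $4L'\eta\le1$, then
$$\sum_{t<T}\|d_t\|^2\le4\eta\Delta+8\eta^2\sum_{t<T}(\|e_t\|+\beta)^2,$$
$$\mathrm{dist}(0,\hat\partial F(x_{t+1}))\le\|e_t\|+\beta+\frac{5\|d_t\|}{4\eta}.$$

**Theorem IV.3** (Convergence of ProxMIX-AS). Under Assumption 1, if $1/\eta\ge\max\{4L',8\sqrt Q\}$, then
$$E[\mathrm{dist}(0,\hat\partial F(x_R))^2]\le\frac{17\Delta}{\eta T}+72(Q'+\beta^2).$$

*Proof.* Put
$$X=\frac1{T\eta^2}\sum_tE\|d_t\|^2,\qquad Y=\frac1T\sum_tE(\|e_t\|+\beta)^2,\qquad V=Q'+\beta^2.$$
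The lemmas give $X\le4\Delta/(\eta T)+8Y$ and $Y\le2V+X/32$. Hence $X\le\frac43\big(4\Delta/(\eta T)+16V\big)$. The expected squared distance is at most $2Y+\frac{25}8X\le4V+\frac{51}{16}X$, and the claim follows. ∎

### B. ProxMIX with independent sampling

**Theorem IV.4** (Complexity of ProxMIX-AS). Under Assumption 1, let $K=K(\epsilon/16)$, $U=\mathcal C(K)$ and $\bar M_i=\max\{1,M_i\}$. Take $Z=\emptyset$ if $L(\epsilon/16)=L$, and otherwise take a set attaining $L(\epsilon/16)$. Run Algorithm 1 with independent samplings and
$$m_i=\Big\lceil\frac K{M_i}\Big\rceil,\qquad p_i=\frac{s_i}K,\qquad p_i'=\min\Big\{1,\ 1536\,\gamma_i\sqrt{U/\bar M_i}\Big\},$$
$$\eta=\frac{\Delta}{16K\epsilon^2},\qquad T=\lceil1000K\rceil.$$
Then $E[\mathrm{dist}(0,\hat\partial F(x_R))^2]\le\epsilon^2$. The method makes $O(K)$ proximal steps and $O(\mathcal C(K))$ IFO calls in expectation.

*Proof.* Only samples with $M_i<K$ contribute to $Q$. For these, Lemma III.2(a) gives
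$$\frac{(m_i-1)a_i^2}{p_i}\le\frac{K^2a_i^2}{M_is_i}=\frac{K^2s_i}U.$$
By Lemma III.2(b), $Q\le4K^2\epsilon^4/\Delta^2$. We may take $L'=L(\epsilon/16)\le K\epsilon^2/\Delta$, so the stepsize is admissible.

Only samples with $p_i'<1$ contribute to $Q'$. For these, $\gamma_i^2/p_i'=\phi_i(\bar M_i)/(1536U)$. Since
$$\sum_i\phi_i(\bar M_i)\le\sum_i(s_i+s_i^0)\le6U,$$
we get $Q'\le\epsilon^2/256$. Theorem IV.3 with $\beta=\epsilon/16$ bounds the expected squared distance by $(0.272+0.5625)\epsilon^2$.

Sample $i$ has at most $1+T/m_i\le1002\bar M_i$ restart times, and $p_i'\bar M_i\le1536\,\phi_i(\bar M_i)$. Restarts therefore cost $O(U)$ in expectation. The other updates cost at most $2T\sum_ip_i=O(U)$. ∎

**Corollary IV.4.1.** Let $\rho=\big(\frac1n\sum_i\sqrt{G_iL_i}\big)^2$. The expected number of IFO calls is
$$O\Big(\min\Big\{n,\frac{\tilde G^2}{\epsilon^2}\Big\}+\frac{\rho\Delta}{\epsilon^3}\Big).$$

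**Remark 1.** The corollary is the choice $I_4=[n]$. By Cauchy–Schwarz, $\rho\le\tilde G\tilde L$, with equality only when $G_i/L_i$ is constant. The choice $I_2=[n]$ gives the first bound in (2) when $\epsilon^2\le\tilde L\Delta$. The choice $I_3=[n]$ gives the second, by Hölder's inequality.

## V. The Lower Bound for Arbitrary Algorithms

### A. Unified analysis

We group the samples into *teams*. A clock variable runs through $K_0$ stages, and team $A$ holds one secret for each of $M_A$ consecutive time windows. Passing a stage requires a weighted majority of its current secrets, and one call reveals only a bounded number of secrets.

**Lemma V.1** (Hard instance). There is a universal constant $C_*\ge1$ with the following property. Let $\epsilon,\Delta>0$ and $K_0=2^J$, with $J\ge0$ an integer. Take a nonempty finite family of teams $A$, each with a power of two $M_A\in[1,K_0]$. Put $W=\sum_AM_A$ and $\sigma_A=\sqrt{M_A/W}$.

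Then there are a fixed Lipschitz function $r$ and random smooth functions $H,h_A$ such that, with $f=H+\sum_Ah_A$ and $F=f+r$:

1. $h_A$ is $C_*\sigma_A\epsilon$-Lipschitz and $(C_*\sigma_AM_A\epsilon^2/\Delta)$-smooth.
2. $H$ is $C_*(J+1)\epsilon$-Lipschitz. Both $H$ and $f$ are $(C_*K_0\epsilon^2/\Delta)$-smooth.
3. $F(0)-\inf F\le\Delta$.
4. Suppose that a query returns the values and gradients of $H$ and of one chosen $h_A$. An algorithm making at most $W/16$ queries outputs $z$ with $\mathrm{dist}(0,\hat\partial F(z))\le4\epsilon$ with probability less than $1/2$.

**Theorem V.2** (Minimax complexity). Let $\beta_\epsilon=2C_*\epsilon\log_2(2+L\Delta/\epsilon^2)$. There are universal constants $c,C>0$ such that, for all $n$, $\epsilon$ and all constants in Assumption 1,
$$c\,\mathcal C\big(K(\beta_\epsilon)\big)-1\ \le\ \mathsf N\ \le\ C\,\mathcal C\big(K(\epsilon/16)\big).$$
In particular, if $L(\beta_\epsilon)\ge L/2$, then
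$$1+\mathsf N\asymp1+\mathcal C(1+L\Delta/\epsilon^2).\tag{4}$$

*Proof Sketch.* The upper bound is Theorem IV.4. For the lower bound, take $U$ to be a small multiple of $\mathcal C_1$, so that $\sum_is_i$ is a large multiple of $U$. Collect samples with $M_i\approx M$ into teams whose $s_i$ sum to about $M$. Lemma III.2(a) then says that the members can jointly carry the function $h_A$. A linear instance gives the term $\mathcal C_0$.

**Remark 2.** For $L=\tilde L$, the condition for (4) says that no set $Z$ with $\frac1n\sum_ZG_i\le\beta_\epsilon$ carries more than half of $\sum_iL_i$. It holds for every fixed list of constants once $\epsilon$ is small enough. For identical constants it holds when $G\ge2\beta_\epsilon$.

Even when the condition fails, ProxMIX-AS run at accuracy $16\beta_\epsilon$ costs $O(1+\mathsf N)$. This is because $\mathcal C$ is nondecreasing in $K$, $\gamma_i$ and $a_i$.

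### B. The large-sample regime

**Corollary V.2.1.** Let $L=\tilde L$. Suppose that $2\beta_\epsilon\le\tilde LG_i/L_i$ and $n^2\epsilon^4\ge\rho\,G_i^3/L_i$ for all $i$. Then
$$1+\mathsf N\asymp1+\mathcal C_0+\Big(\frac1n\sum_i\sqrt{G_iL_i}\Big)^2\frac{\Delta}{\epsilon^3}.$$

*Proof.* The first condition gives $L(\beta_\epsilon)\ge\tilde L/2$. It also gives $a_i/\gamma_i\le K:=1+\tilde L\Delta/\epsilon^2$. Put $U=\rho\Delta/(25\epsilon^3)$. The second condition gives $\gamma_i^3U\le a_i$. Thus $s_i=\sqrt{\gamma_ia_iU}$ and $\sum_is_i=5U$. By Lemma III.2(b), $\mathcal C_1(K)>U$. Also $\mathcal C_1(K)\le25U$, so (4) gives the claim. ∎

**Remark 3.** Let $\Delta=1$, $n\ge\epsilon^{-2}$ and $\mu=\epsilon^{1-\varsigma}$, with $\varsigma\in(0,1)$ fixed. Give half of the samples $(G_i,L_i)=(1,\mu)$ and the other half $(\mu,1)$. Each bound in (2) is $\Omega(\epsilon^{-3})$, whereas $\mathsf N\asymp\epsilon^{-2-\varsigma}$ for small $\epsilon$.

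Now add one sample with $G_i=L_i=n$. Each of the four partitions with a single nonempty part then costs $\Omega(\epsilon^{-3})$. Placing the new sample in $I_1$ and the others in $I_4$ still costs $O(\epsilon^{-2-\varsigma})$. Mixing the update rules can therefore change the exponent.

## VI. Conclusion

Under the assumptions of [1], individual restart periods improve the complexity by up to a polynomial factor. The resulting bound is optimal for every non-degenerate list of pairs $(G_i,L_i)$.

The results are theoretical, and the universal constants have not been optimized. The method needs the constants of Assumption 1. The lower bound uses a non-convex regularizer and a very large dimension, and we do not claim it for $r=0$. We also leave open the exact order of $\mathsf N$ when $K(\beta_\epsilon)$ is much smaller than $K(\epsilon/16)$.

## References

[1] G. Liang, Q. Tong, J. Ding, M. Pan, J. Bi, "Effective proximal methods for non-convex non-smooth regularized learning," arXiv:2009.06562, 2020.

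[2] Y. Xu, R. Jin, T. Yang, "Non-asymptotic analysis of stochastic methods for non-smooth non-convex regularized problems," arXiv:1902.07672, 2019.

[3] L. Nguyen, J. Liu, K. Scheinberg, M. Takáč, "SARAH: A novel method for machine learning problems using stochastic recursive gradient," ICML, 2017.

[4] C. Fang, C. J. Li, Z. Lin, T. Zhang, "SPIDER: Near-optimal non-convex optimization via stochastic path-integrated differential estimator," NeurIPS, 2018.

[5] S. Horváth, P. Richtárik, "Nonconvex variance reduced optimization with arbitrary sampling," ICML, 2019.

[6] Z. Li, H. Bao, X. Zhang, P. Richtárik, "PAGE: A simple and optimal probabilistic gradient estimator for nonconvex optimization," ICML, 2021.

[7] A. Tyurin, L. Sun, K. Burlachenko, P. Richtárik, "Sharper rates and flexible framework for nonconvex SGD with client and data sampling," arXiv:2206.02275, 2022.

[8] Y. Peng, Z. Tang, W. Jia, "Dense weak hiding: Closing complexity gaps in nonconvex and PL finite-sum optimization under individual smoothness," arXiv:2609.00045, 2026.

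[9] G. Lan, "Gradient sliding for composite optimization," Math. Program., 2016.

[10] T. Chen, G. Giannakis, T. Sun, W. Yin, "LAG: Lazily aggregated gradient for communication-efficient distributed learning," NeurIPS, 2018.

[11] J. Diakonikolas, "A block coordinate and variance-reduced method for generalized variational inequalities of Minty type," arXiv:2411.00979, 2024.

[12] Y. Carmon, J. Duchi, O. Hinder, A. Sidford, "Lower bounds for finding stationary points I," Math. Program., 2020.

[13] Y. Arjevani, Y. Carmon, J. Duchi, D. Foster, N. Srebro, B. Woodworth, "Lower bounds for non-convex stochastic optimization," Math. Program., 2023.

[14] N. Emmenegger, R. Kyng, A. Zehmakan, "On the oracle complexity of higher-order smooth non-convex finite-sum optimization," AISTATS, 2022.

[15] B. Woodworth, N. Srebro, "Tight complexity bounds for optimizing composite objectives," NeurIPS, 2016.

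[16] J. Bourgain, "The metrical interpretation of superreflexivity in Banach spaces," Israel J. Math., 1986.

## Appendix

### A. Sampling Techniques

**Proof of Lemma III.2.** (a) Drop the index and let $M^\circ=\max\{a/\gamma,a^{2/3}U^{1/3}\}$.

- If $a\ge\gamma^3U$, then $M^\circ=a/\gamma\ge\gamma^2U$, and $\phi(M^\circ)=\sqrt{\gamma aU}\le a^{2/3}U^{1/3}$.
- Otherwise $M^\circ=a^{2/3}U^{1/3}\le\gamma^2U$, and $\phi(M^\circ)=M^\circ\le\sqrt{\gamma aU}$.

In both cases $M^\circ\phi(M^\circ)^2=a^2U$. The claims follow because $\phi$ is increasing and $M=\min\{K,M^\circ\}$.

(b) Take an optimal partition. For $i\in I_k$, bound $s_i$ by the $k$-th expression in (a). Each of the four sums is at most $U$. The argument for $s_i^0=\min\{1,\gamma_i\sqrt U\}$ is the same, with two sums.

(c) Put $U'=B^2U$. Suppose $\sum_is_i(U')\le U'$, and assign each $i$ to an expression attaining the minimum in (a). Each of the four costs is then at most $U'$. This gives $\mathcal C_1(K)\le4U'$, contrary to the hypothesis. So $\sum_is_i(U')>U'$. By (a), $s_i(U)\ge s_i(U')/B$, which proves the claim. The same argument applies to $s_i^0$. ∎

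### B. ProxMIX with Arbitrary Sampling

**Proof of Lemma IV.1.** Fix $t$ and put $\tau_i=m_i\lfloor t/m_i\rfloor$. With all sums restricted to $i\notin Z$, we have $e_t=\sum_{k=0}^t(\zeta_k'+\zeta_k)$, where
$$\zeta_k'=\sum_{i:\tau_i=k}\Big(\frac{\mathbb 1_{i\in S_k'}}{p_i'}-1\Big)\frac{\nabla f_i(x_k)}n,$$
$$\zeta_k=\sum_{i:\tau_i<k}\Big(\frac{\mathbb 1_{i\in S_k}}{p_i}-1\Big)\frac{\nabla f_i(x_k)-\nabla f_i(x_{k-1})}n.$$
The index sets are deterministic. Given the draws before time $k$, the vectors $\zeta_k'$ and $\zeta_k$ are independent and centered. All cross terms therefore vanish in expectation, and Lemma III.1 gives
$$E\|e_t\|^2\le Q'+\sum_i\frac{v_iL_i^2}{n^2p_i}\sum_{k=\tau_i+1}^tE\|d_{k-1}\|^2.$$
Sum over $t$. A given pair $(i,k)$ occurs for at most $m_i-1$ values of $t$. ∎

**Proof of Lemma IV.2.** The proximal step gives
$$r(x_{t+1})+\langle\mathcal V_t,d_t\rangle+\frac{\|d_t\|^2}{2\eta}\le r(x_t).$$
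Since $\bar f$ is $L'$-smooth and $f-\bar f$ is $\beta$-Lipschitz,
$$F(x_{t+1})-F(x_t)\le(\|e_t\|+\beta)\|d_t\|-\frac{3\|d_t\|^2}{8\eta}\le2\eta(\|e_t\|+\beta)^2-\frac{\|d_t\|^2}{4\eta}.$$
Summation proves the first claim. Optimality of $x_{t+1}$ also gives $\nabla f(x_{t+1})-\mathcal V_t-d_t/\eta\in\hat\partial F(x_{t+1})$. This vector has norm at most $\beta+\|e_t\|+(L'+1/\eta)\|d_t\|$. ∎

### C. The Hard Instance

We prove Lemma V.1, first in normalized units. In this section we write $K$ for $K_0$.

**Step 1: auxiliary functions.** Fix $C^\infty$ functions on $\mathbb R$ as follows.

- $\alpha$ is nondecreasing, equals $0$ on $(-\infty,\frac12]$, and equals $1$ on $[\frac34,\infty)$.
- $\omega$ takes values in $[0,1]$, equals $1$ on $[0,2]$, and vanishes outside $(-1,3)$.
- $\Psi$ is nondecreasing, equals $0$ on $(-\infty,1]$, is constant on $[7,\infty)$, and has $\Psi'\ge1$ on $[2,6]$.

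Put $\psi(\tau)=\Psi(\tau)-\Psi(\tau-1)$, which is nonnegative and vanishes outside $(1,8)$. Put $\mathrm{cl}(\tau)=\min\{1,\max\{0,\tau\}\}$ and $b(\tau)=\omega(\tau)\,\mathrm{cl}(\tau)$. Set
$$\kappa=\frac1{16\|\omega'\|_\infty}\le\frac1{16},\qquad C_\omega=4+3\|\omega'\|_\infty.$$

For a vector $z$ of any dimension, let $\chi(z)=\alpha(1-\|z\|^2)$ and $\Pi(z)=\chi(z/2)z$. Then:

- $\chi(z)=1$ for $\|z\|\le\frac12$, and $\chi$ vanishes with its gradient for $\|z\|\ge1/\sqrt2$.
- $\Pi$ is the identity on the unit ball.
- $\chi$, $\Pi$ and their first two derivatives are bounded independently of the dimension.

**Step 2: the regularizer.** Fix a large integer $D$. Put $m_A=K/M_A$, and define $w_l>0$ by $w_l^2=\max\{2^{-l},1/(J+1)\}$ for $0\le l\le J$. A point is $z=(t,y,x)$, with

- a scalar clock $t$;
- a block $y_{l,j}\in\mathbb R^{[D]^j}$ for each $l$ and each $j\in[K]$ divisible by $2^l$;
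- a block $x_{A,k}\in\mathbb R^D$ for each team $A$ and each window $0\le k<M_A$.

There are fewer than $2K$ blocks of $y$ and exactly $W$ blocks of $x$. Standard basis vectors are denoted by $\mathbf e$.

For a word $u\in[D]^K$ with prefixes $u_{\le j}$, define the curve $\Gamma_u(t)=(t,y)$, $0\le t\le K$, by
$$y_{l,j}=w_l2^l\,\mathrm{cl}\Big(\frac{t-j+1}{2^l}\Big)\mathbf e_{u_{\le j}}.$$
At most one block of each level $l$ moves at a time. The curve is therefore piecewise linear with speed at most $(1+\sum_lw_l^2)^{1/2}\le2$.

Let $\mathcal X$ be the compact set on which $(t,y)$ lies on some $\Gamma_u$ and $\|x_{A,k}\|\le\sigma_A$ for all $A,k$. Define
$$r(z)=-\frac t2+\sum_{j=1}^Kb(t-j+1)+\Lambda\,\mathrm{dist}(z,\mathcal X),$$
where $\Lambda$ is fixed in Step 4.

**Step 3: the hidden functions.** Draw secrets $\theta_{A,k}$ and $\pi_1,\dots,\pi_K$ independently and uniformly from $[D]$. Let $x_{[m,k]}$ be the concatenation of the blocks $x_{A,k}$ with $m_A=m$. It has norm at most $1$ on $\mathcal X$. Define
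$$h_A=-\kappa\sigma_A\sum_k\omega\Big(\frac{t-km_A}{2m_A}\Big)\,\chi\Big(\frac{x_{[m_A,k]}}{2m_A}\Big)\,\langle x_{A,k},\mathbf e_{\theta_{A,k}}\rangle.$$

Stage $j\in[K]$ belongs to window $k(A,j)=\lceil j/m_A\rceil-1$ of team $A$. Put
$$\varphi_j=\sum_A\sigma_A^2\,\chi\Big(\frac{x_{A,k(A,j)}}{\sigma_A}-\mathbf e_{\theta_{A,k(A,j)}}\Big),\qquad \chi_{l,j}=\chi\Big(\frac{y_{l,j}}{w_l2^l}-\mathbf e_{\pi_{\le j}}\Big),$$
and $\chi_{0,0}=1$. Finally let $H=H_0+C_\omega H_1$, where
$$H_0=-\sum_{j=1}^K\omega(t-j+1)\,\alpha(\varphi_j)\,\chi_{0,j-1}\,\langle\Pi(y_{0,j}),\mathbf e_{\pi_{\le j}}\rangle,$$
$$H_1=\sum_{l,j}2^l\,\psi\Big(\frac{t-j+1}{2^l}\Big)(1-\chi_{l,j}).$$
The last sum runs over the blocks of $y$. The function $H_0$ reveals the next letter of $\pi$ when enough secrets are presented. The function $H_1$ makes every wrong branch slope back toward the true curve.

**Step 4: regularity and gap.** Each summand of $h_A$ has the form
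$$m\,\omega\Big(\frac{t-km}{2m}\Big)\big\langle q,\Pi(x_{[m,k]}/m)\big\rangle,\qquad m=m_A,\quad\|q\|=\kappa\sigma_A.$$
Its gradient is $O(\|q\|)$ and its Hessian is $O(\|q\|/m)$. At most eight summands are active at any $t$. So $h_A$ is $O(\sigma_A)$-Lipschitz and $O(\sigma_A/m_A)$-smooth.

The sum over all teams with $m_A=m$ has the same form with $\|q\|\le1$. Summing over the powers of two $m$ shows that $\sum_Ah_A$ is $O(1)$-smooth.

The terms of $\varphi_j$ use disjoint blocks and $\sum_A\sigma_A^2=1$, so its gradient and Hessian are $O(1)$. At most four terms of $H_0$ are active at any $t$. Hence $H_0$ is $O(1)$-Lipschitz and $O(1)$-smooth.

In $H_1$, at most seven terms per level are active, and different terms use different blocks of $y$. Therefore
$$|\partial_tH_1|=O(J+1),\qquad\|\nabla_yH_1\|=O\Big(\big(\textstyle\sum_lw_l^{-2}\big)^{1/2}\Big)=O(J+1).$$
The $tt$, $ty$ and $yy$ parts of its Hessian are respectively
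$$O\Big(\sum_l2^{-l}\Big),\qquad O\Big(\sum_l2^{-l}/w_l\Big),\qquad O\Big(\max_l2^{-l}/w_l^2\Big).$$
All three are $O(1)$.

Choose $\Lambda$ to exceed by $1$ a common Lipschitz constant, over all secrets, of the sum of the other terms of $F$. Then $r$ does not depend on the secrets. Outside $\mathcal X$, moving toward a nearest point of $\mathcal X$ decreases $F$ at rate at least $1$.

On $\mathcal X$ we have $r\ge-K/2$, $H_1\ge0$, $H_0\ge-4$ and $\sum_Ah_A\ge-1$. Since $F(0)=0$, the gap is at most $6K$.

**Step 5: stationary points reveal $\pi$.** Let $c_0=\kappa/8$ and suppose $\mathrm{dist}(0,\hat\partial F(z))\le c_0$. Then no one-sided derivative of $F$ at $z$ in a unit direction is below $-c_0$. In particular $z\in\mathcal X$. We show that $(t,y)=\Gamma_\pi(K)$.

*Varying $x$.* Let $\xi$ have blocks $\sigma_A\mathbf e_{\theta_{A,k}}-x_{A,k}$ for the windows whose $\omega$-factor in $h_A$ equals $1$, and let it be zero elsewhere. The segment from $z$ to $z+\xi$ stays in $\mathcal X$, and $r$ and $H_1$ are constant on it. Each $\varphi_j$ is nondecreasing on it. The other factors in $H_0$ are nonnegative, so $H_0$ is nonincreasing.

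For $\|x\|\le\sigma$ we have $\|\sigma\mathbf e-x\|^2\le2\sigma(\sigma-\langle x,\mathbf e\rangle)$. The derivative of $F$ along $\xi$ is therefore at most $-\frac\kappa2\|\xi\|^2$. Hence $\|\xi\|\le2c_0/\kappa=\frac14$.

Consider a stage $j$ with $t\in[j-1,j+2]$. For every team, $0\le t-k(A,j)m_A\le m_A+2\le4m_A$, so window $k(A,j)$ is included in $\xi$. A team whose bump in $\varphi_j$ is below $1$ contributes more than $\sigma_A^2/4$ to $\|\xi\|^2$. Thus $\varphi_j\ge1-4\|\xi\|^2\ge\frac34$, and $\alpha(\varphi_j)=1$.

*Varying $(t,y)$.* Hold $x$ fixed and move along a curve $\Gamma_u$ through $(t,y)$. Let $j_0$ be the first position at which $u$ and $\pi$ differ, with $j_0=\infty$ if $u=\pi$.

Near the present time, the $j$-th term of $H_0$ equals $-b(t-j+1)$ for $j<j_0$, and vanishes for $j\ge j_0$. Indeed, $\alpha(\varphi_j)=1$ if the present time lies in $[j-1,j+2]$, and otherwise both the term and $b$ vanish nearby.

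A term of $H_1$ can be nonzero only after its block has finished moving, and then $\chi_{l,j}=\mathbb 1_{j<j_0}$. The sum over $j$ therefore telescopes. Locally along the curve,
$$F=-\frac t2+\sum_Ah_A+P_u(t),$$
where $P_\pi=0$ and, for $u\ne\pi$,
$$P_u(t)=\sum_{j\ge j_0}b(t-j+1)+C_\omega\sum_{l=0}^J2^l\,\Psi\Big(\frac{t-j_l+1}{2^l}\Big).$$
Here $j_l$ is the least multiple of $2^l$ that is at least $j_0$. On $\mathcal X$ we also have
$$\Big|\partial_t\sum_Ah_A\Big|\le4\kappa\|\omega'\|_\infty\sum_A\sigma_A^2=\frac14.$$

If $(t,y)=\Gamma_\pi(t)$ with $t<K$, moving forward decreases $F$ at rate at least $\frac14$ per unit time.

If $(t,y)$ is not on $\Gamma_\pi$, then $\tau:=t-j_0+1>0$. We claim that the left derivative of $P_u$ is at least $1$.

- For $\tau\le2$, the first sum equals $\tau$ and the second is nondecreasing.
- For $\tau>2$, some argument of $\Psi$ lies in $[2,6]$. Take $l=0$ if $\tau<3$, and otherwise take $l$ with $3\le\tau/2^l<6$, which satisfies $l\le J$. The first sum is $3(1+\|\omega'\|_\infty)$-Lipschitz, so the choice of $C_\omega$ proves the claim.

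Moving backward therefore decreases $F$ at rate at least $\frac14$ per unit time.

In both cases the speed is at most $2$, so some unit direction has derivative at most $-\frac18<-c_0$. This is a contradiction. Hence $(t,y)=\Gamma_\pi(K)$, and in particular $y_{0,K}=\mathbf e_\pi$.

**Step 6: $\pi$ stays hidden.** Run an algorithm with at most $W/16$ queries against the following simulated oracle.

On a query to team $A$, disclose the secrets $\theta_{A,k}$ with $t/m_A-k\in(-2,6)$. There are at most eight, and they determine the value and gradient of $h_A$.

Call stage $j$ *covered* if the teams whose secret $\theta_{A,k(A,j)}$ has been disclosed have total weight $\sum\sigma_A^2>\frac12$. One secret adds $m_A\sigma_A^2=K/W$ to the sum of these weights over all stages. At most $W/2$ secrets $\theta$ are ever disclosed, so some stage is always uncovered. Let $j^*$ be the first uncovered stage, and disclose $\pi_j$ for $j<j^*$.

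Answer with the true $h_A$ and a modified $H$, in which the following are replaced by zero:

- every bump $\chi$ centered at an undisclosed $\mathbf e_{\theta_{A,k}}$;
- every bump $\chi_{l,j}$ with $j\ge j^*$;
- the $j^*$-th term of $H_0$.

The later terms of $H_0$ then vanish as well, because they contain $\chi_{0,j-1}$. The answer depends only on disclosed secrets, and which secrets are disclosed depends only on the queries. Given the algorithm's random seed and everything disclosed, the remaining secrets are therefore independent and uniform.

Call a query or the output *lucky* if the argument of some removed bump has norm below $1/\sqrt2$. Open balls of this radius around distinct basis vectors are disjoint. So each point is lucky with probability at most $(W+2K)/D$.

At a query that is not lucky, all removed bumps vanish with their gradients. Also $\varphi_{j^*}\le\frac12$, so $\alpha(\varphi_{j^*})$ vanishes with its gradient. The simulated and true answers then agree.

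Thus the two runs coincide until a lucky point occurs. An output with $y_{0,K}=\mathbf e_\pi$ is itself lucky. By Step 5, the success probability is at most $(W/16+1)(W+2K)/D$, which is below $\frac12$ for large $D$.

**Step 7: scaling.** Replace each function $g\in\{r,H,h_A\}$ by $(4\epsilon\nu/c_0)\,g(\cdot/\nu)$, where $\nu=c_0\Delta/(24K\epsilon)$. The gap becomes at most $\Delta$, and the stationarity threshold becomes $4\epsilon$. Gradients are multiplied by $O(\epsilon)$ and Hessians by $O(K\epsilon^2/\Delta)$. Since $K/m_A=M_A$, all four claims follow. ∎

### D. The Lower Bound for Arbitrary Algorithms

**Proof of Theorem V.2.** The upper bound is Theorem IV.4. Statement (4) follows from the two bounds and (3), so it remains to prove the lower bound.

Take an algorithm as in Definition 2 with expected cost at most $N$, and stop it if it attempts more than $4N$ calls. By Markov's inequality, on every instance it outputs a point with $\mathrm{dist}(0,\hat\partial F)\le4\epsilon$ with probability at least $\frac12$. Put $B=512C_*^2$ and $x_0=0$.

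**Part 1: $N+1=\Omega(\mathcal C_0)$.** Let $U=\mathcal C_0/(5B^2)$. We may assume $U\ge1$. By Lemma III.2(c), $\sum_is_i^0\ge BU$, and each term is at most $1$.

Greedily form disjoint teams $A$ with $1\le\sum_As_i^0<2$, leaving a remainder of total less than $1$. There are $W\ge(BU-1)/2\ge BU/4$ teams, and each has $\sum_A\gamma_i\ge U^{-1/2}$.

With independent uniform signs $\theta_A$, define on $\mathbb R^W$
$$f(x)=\frac{\epsilon}{\sqrt U}\sum_A\theta_Ax_A,\qquad r(x)=\frac\mu2\|x\|^2,$$
where $\mu$ is large enough that the gap is at most $\Delta$. Divide the term of team $A$ among its members in proportion to $\gamma_i$, and give the other samples zero loss. Assumption 1 then holds.

Each coordinate with $\theta_Ax_A\ge0$ contributes at least $\epsilon^2/U$ to $\|\nabla F(x)\|^2$. A successful output therefore has at most $16U$ such coordinates.

If $4N\le W/2$, then $k\ge W/2\ge64U$ signs remain unseen. They are independent and uniform given the transcript. By Hoeffding's inequality, the success probability is at most
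$$\Pr\big(\mathrm{Bin}(k,\tfrac12)\le k/4\big)\le e^{-8}.$$
This is a contradiction, so $N>W/8=\Omega(\mathcal C_0)$.

**Part 2: $N+1=\Omega(\mathcal C_1(K))$, where $\beta=\beta_\epsilon$ and $K=K(\beta)$.** If $K-1<2C_*$, this follows from (3) and Part 1.

Otherwise let $K_0=2^J$ be the largest power of two not exceeding $(K-1)/(2C_*)$. Then $K_0=\Omega(K)$ and $J+1\le\log_2(2+L\Delta/\epsilon^2)$. In Lemma V.1, $H$ is therefore $\beta/2$-Lipschitz, and both $H$ and $f$ are $L(\beta)/2$-smooth.

To distribute $H$ among the samples, we use
$$\sum_i\min\Big\{\frac{G_i}{n\beta},\frac{L_i}{nL(\beta)}\Big\}\ge1.\tag{5}$$
To prove (5), let $Z$ be the set on which the first entry is the smaller. If (5) failed, we would have $\frac1n\sum_ZG_i<\beta$ and $\frac1n\sum_{i\notin Z}L_i<L(\beta)$. This contradicts the definition of $L(\beta)$.

Choose $\lambda_i\ge0$ summing to $1$, each at most the corresponding term of (5). Then $n\lambda_iH$ is $G_i/2$-Lipschitz and $L_i/2$-smooth.

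Put $U=\mathcal C_1(K_0)/(5B^2)$. By (3), it suffices to prove $N+1=\Omega(U)$.

*Case 1: $U<\mathcal C_0$.* Part 1 applies.

*Case 2: $U<K_0$.* Apply Lemma V.1 to a single team with $M_A=K_0$. The function $f$ is $\beta$-Lipschitz and $L(\beta)$-smooth, so the losses $f_i=n\lambda_if$ satisfy Assumption 1. Hence $4N>K_0/16>U/16$.

*Case 3: $U\ge\max\{\mathcal C_0,K_0\}$.* Compute $M_i$ and $s_i$ from $K_0$ and $U$. If $M_i<1$, then $s_i\le s_i^0$. So Lemma III.2(b) and (c) give
$$\sum_{i:M_i\ge1}s_i\ge(B-2)U.$$

For each power of two $M\in[1,K_0]$, consider the samples with $M\le M_i<2M$. They have $s_i<2M$. Greedily divide them into teams with
$$M\le s(A):=\sum_{i\in A}s_i<3M,$$
leaving a remainder of total less than $M$. Set $M_A=M$ for these teams. The remainders sum to less than $2K_0\le2U$, so
$$W=\sum_AM_A\ge\frac{(B-4)U}3\ge\frac{BU}4.$$

Apply Lemma V.1 to these teams and define
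$$f_i=n\lambda_iH+\frac{ns_i}{s(A)}h_A\quad(i\in A),$$
omitting the second term for samples in no team. The average of the $f_i$ is $f$.

Since $s_i\le\gamma_i\sqrt{M_iU}$ and $M_i<2M_A$, the second term has Lipschitz constant at most
$$\frac{nC_*\epsilon s_i}{\sqrt{M_AW}}\le C_*G_i\sqrt{\frac{2U}W}\le\frac{G_i}2.$$
Since $M_As_i^2\le M_is_i^2\le a_i^2U$, its smoothness constant is at most
$$\frac{nC_*\epsilon^2s_i}{\Delta}\sqrt{\frac{M_A}W}\le C_*L_i\sqrt{\frac UW}\le\frac{L_i}2.$$
Assumption 1 therefore holds. Each IFO call can be answered with one query of the kind in Lemma V.1. Hence $4N>W/16=\Omega(U)$.

Parts 1 and 2 together give $N+1=\Omega\big(\mathcal C(K(\beta_\epsilon))\big)$. ∎
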